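# Newton Polygons of Elimination Ideals of Likelihood Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, de Wolff and Zhao proved that the sum of the data divides the $k$-th coefficient of the eliminant of the likelihood equations at least $k-\tau$ times, for a certain integer $\tau$. We identify $\tau$ with the degree of the logarithmic Gauss map and ask which Newton polygons these multiplicities can form. For ML-degree $N>\tau\ge 2$ and models with isolated singularities, a lattice polygon with horizontal edge of length $\tau$ occurs if and only if each positive slope is at least $2$ or has the form $1+j/e$ with $0\le j\le\tau$. For arbitrary singularities the same holds, except possibly for slopes strictly between $3/2$ and $2$. Models here are irreducible projective varieties, not necessarily complete intersections. Every admissible polygon is realized by a rational curve over $\mathbb Q$. If the edge of slope one may be lengthened, the curve can be chosen to meet the probability simplex.

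## 1. Introduction

The starting point of this article is a question about symbolic maximum likelihood estimation:

> *How often can the sum of the data divide the coefficients of the eliminant of the likelihood equations?*

Consider a model in $\mathbb P^n$ with ML-degree $N$ and data $u_0,\dots,u_n$. Eliminating all unknowns except the probability $p_0$ gives a polynomial
$$E=A_N(\boldsymbol u)\,p_0^N+\dots+A_1(\boldsymbol u)\,p_0+A_0(\boldsymbol u).$$
Computing $E$ and its discriminant is a main step in classifying data by the number of real critical points [RT].

Let $S=u_0+\dots+u_n$, and let $\alpha_k$ be the multiplicity of $S$ in $A_k$. Tang, de Wolff and Zhao [TWZ, Section 4] proved that
$$\alpha_k\ge k-\tau,\qquad \operatorname{ord}_S\operatorname{discr}(E;p_0)\ge (N-2\tau)(N-1). \tag{1}$$
The integer $\tau$, written $t-\ell-\delta$ there, comes from a second elimination. Each factor $S$ lowers the degree of a polynomial that their algorithm interpolates, so one wants to know how much more can be said about the $\alpha_k$.

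We study this through the *Newton polygon* of the model, the lower convex hull of the points $(k,\alpha_k)$. Section 3 shows that $\tau$ is the degree of the logarithmic Gauss map, and that the polygon begins with a horizontal edge of length $\tau$. The first inequality in (1) then says that all other slopes are at least one. Our **goal** is to find the remaining constraints. Put
$$\Sigma_\tau=\{1+j/e \;:\; j,e\in\mathbb Z,\ 0\le j\le\tau,\ e\ge1\}\ \cup\ \mathbb Q_{\ge2}.$$

Our **main contributions**, for $N>\tau\ge2$, are as follows.

1. **A construction.** Every lattice polygon of width $N$, with horizontal edge of length $\tau$ and other slopes in $\Sigma_\tau$, is the Newton polygon of a rational curve over $\mathbb Q$; see Theorem 4.1(1).
2. **A lower bound.** A slope $1+j/e<2$ in lowest terms forces $\tau\ge j$. We prove this for all models if the slope is at most $3/2$, and for all such slopes if the singularities are isolated; see Theorem 4.1(2, 3). For isolated singularities the classification is therefore complete, and (1) is the only constraint exactly when $N\le2\tau+1$.
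3. **The sharp exponent in the discriminant.** The second bound in (1) can be raised by $\tau(\tau-1)$, and no further; see Corollary 4.7.

| Slope | Isolated singularities | Arbitrary singularities |
|---|---|---|
| in $(0,1)$ | never occurs | never occurs |
| $1+j/e\in[1,3/2]$ | occurs iff $j\le\tau$ | occurs iff $j\le\tau$ |
| $1+j/e\in(3/2,2)$ | occurs iff $j\le\tau$ | occurs if $j\le\tau$; otherwise open |
| at least $2$ | occurs | occurs |

*Table 1. Rational slopes, in lowest terms, for fixed $\tau\ge2$.*

As in [HS], a model is an irreducible projective variety. This class is larger than the complete intersections used in [TWZ]. We do not claim that the curves in item 1 are complete intersections or meet the probability simplex. Section 6 obtains these properties at the cost of control over the length of one edge. We do not classify polygons with $\tau\le1$, a case that includes several test models of [TWZ].

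The closest geometric work is by Sattelberger and van der Veer [SV]. For schön very affine varieties they determine the hyperplanes of data along which critical points escape, and they find directions of escape. Agostini et al. [ABF+] compute valuations of critical points numerically. Recent work treats nonproperness sets [TXZ] and discriminants of toric models [GST]. Our slopes are analogues of Teissier's polar quotients [Te], whose polygons were characterized for irreducible plane curve germs in [GG]. We know of no earlier realization theorem for likelihood equations with prescribed $N$ and $\tau$, and of no earlier bound of the form $j\le\tau$.

Section 2 fixes definitions, and Section 3 expands the critical points in powers of $S$. Section 4 states the main theorem, gives examples, proves the lower bound and treats discriminants. Section 5 contains the construction, and Section 6 its variants with positive points.

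## 2. Preliminaries

### 2.1. Notation

We write $a\cdot b=\sum a_ib_i$, and $\perp$ refers to this bilinear form. Products, quotients and logarithms of points of a torus are taken coordinatewise. For $w\in\mathbb Z^n$, $y^w$ is the corresponding monomial. The space of rational polynomials of degree at most $\tau$ is $\mathbb Q[x]_{\le\tau}$.

A *polygon of type $(N,\tau)$* is the graph of a nonnegative convex piecewise linear function on $[0,N]$ that has integer vertices and vanishes exactly on $[0,\tau]$. Its nonhorizontal part is a sequence of *steps* $(e_i,a_i)$ with $\gcd(e_i,a_i)=1$ and slopes $a_i/e_i$. Steps may repeat, and $\sum e_i=N-\tau$.

### 2.2. Algebraic Statistics

**Definition 2.1 (Model).** A *model* is a geometrically irreducible variety $X\subset\mathbb P^n$ over $\mathbb Q$, not contained in $\{p_0\cdots p_n(p_0+\dots+p_n)=0\}$, with positive ML-degree $N$.

Here $N$ is the number of critical points of $\prod p_i^{u_i}/(\sum p_i)^S$ on the regular part of $X$ outside these hyperplanes, for general data.

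Let $X^\circ\subset(\mathbb C^*)^n$ be the part of $X$ where $p_0\cdots p_n\ne0$. It includes points with $\sum p_i=0$. We use the coordinates
$$y_i=p_i/p_0,\qquad F=1+y_1+\dots+y_n,\qquad v=(u_1,\dots,u_n).$$
Thus $(v,S)$ are coordinates on the data space, and $p_0=1/F$ when $\sum p_i=1$.

**Definition 2.2 (Gauss Degree; cf. [FK]).** For irreducible $Z\subset(\mathbb C^*)^n$, let $\Lambda_Z\subset(\mathbb C^*)^n\times\mathbb C^n$ be the closure of
$$\Big\{(y,\xi):\ y\in Z_{\rm reg},\ \ \textstyle\sum\xi_i\,d\log y_i=0\text{ on }T_yZ\Big\}.$$
It is irreducible of dimension $n$ and stable under scaling $\xi$. Put $\Lambda=\Lambda_{X^\circ}$. The *Gauss degree* $\tau$ of $X$ is the number of points in a general fiber of $\xi:\Lambda\to\mathbb C^n$.

The likelihood equations now read
$$\sum_i v_i\,d\log y_i=S\,d\log F\ \text{ on }T_yX^\circ,\qquad\text{that is,}\qquad (y,\ v-Sy/F)\in\Lambda. \tag{2}$$

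Let $\Bbbk$ be an algebraic closure of $\mathbb C(v)$. A *branch* is one of the $N$ critical points with coordinates in the field of Puiseux series in $S$ over $\Bbbk$. Its *slope* is $\operatorname{ord}_SF$.

**Definition 2.3 (Eliminant).** Let $F^{(1)},\dots,F^{(N)}$ be the values of $F$ on the branches. The *eliminant* is
$$E=\sum_kA_kp_0^k=A_0\prod_{\nu=1}^N\big(1-F^{(\nu)}p_0\big), \tag{3}$$
where $A_0$ is chosen so that the $A_k$ are polynomials in $\mathbb Q[\boldsymbol u]$ without common factor.

The Lagrange likelihood equations, written with generators of the ideal of $X$, express $\boldsymbol u$ polynomially in the point and the multipliers. They therefore generate a prime ideal, and $E$ is a power of the irreducible generator of its intersection with $\mathbb Q[\boldsymbol u,p_0]$. If $p_0$ separates the critical points, then $E$ is that generator. This is assumed in [TWZ] and holds in all our constructions.

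### 2.3. Heights

For $z\in(\overline{\mathbb Q}^*)^d$, let $\operatorname{ht}(z)$ be the sum of the logarithmic Weil heights of its coordinates. Then $\operatorname{ht}(z^k)=|k|\operatorname{ht}(z)$ for $k\in\mathbb Z$.

**Theorem 2.4 (Zhang [Zh]; see also [BG, Chapter 4]).** For every closed subvariety $V$ of a torus over $\overline{\mathbb Q}$ there is $\varepsilon>0$ such that the points of $V$ of height less than $\varepsilon$ lie in finitely many torsion translates of subtori contained in $V$.

We also use a standard inequality. Let $\rho,\rho'$ be morphisms from a variety to tori, all over $\overline{\mathbb Q}$. If $\rho$ has finite fibers, then for some constant $c$,
$$\operatorname{ht}\circ\rho'\le c\,(1+\operatorname{ht}\circ\rho). \tag{4}$$
Indeed, on an irreducible component each coordinate of $\rho'$ is a root of a nonzero polynomial with coefficients in $\overline{\mathbb Q}[\rho]$. This gives (4) wherever the leading coefficients do not vanish, and one concludes by induction on the dimension.

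## 3. Branches of Likelihood Equations

The first lemma rests on the symmetry of the Jacobian of $\log p$ with respect to the data. The same symmetry underlies the Horn uniformization [Ka, Hu].

**Lemma 3.1.** Every branch has the form $y=z+O(S)$ with $z\in X^\circ(\Bbbk)$. Exactly $\tau$ branches have slope $0$, and the others have slope at least $1$. The Newton polygon has type $(N,\tau)$, and its slopes, counted with horizontal length, are the slopes of the branches.

*Proof.* For $\partial=\partial_S$ and for $\partial=\partial_{v_l}$, the vector $\partial y$ is tangent to $X^\circ$. Hence
$$\sum_iv_i\,\partial\log y_i=S\,\partial\log F. \tag{5}$$
Apply $\partial_{v_l}$ to the first identity and $\partial_S$ to the second, and subtract. This gives
$$\partial_S\log y_l=-\partial_{v_l}\log F.$$
The right side has nonnegative order. So $y_l$ has order zero and contains no exponent in $(0,1)$. Thus $y=z+O(S)$ and $F=F(z)+O(S)$.

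If $F(z)\ne0$, then (2) gives $(z,v)\in\Lambda(\Bbbk)$. The fiber of $\Lambda$ over the generic point $v$ consists of $\tau$ generic points of $\Lambda$. At each of them $F\neq0$ and $\xi$ is étale. So the map
$$(y,\xi,S)\mapsto(\xi+Sy/F,\ S)$$
on $\Lambda\times\mathbb A^1$ is étale there for $S=0$. By Hensel's lemma, each of these $\tau$ points lifts to exactly one branch.

Finally, all $F^{(\nu)}$ have nonnegative order and the $A_k$ have no common factor. So (3) gives $\alpha_0=0$ and the last assertion. ∎

**Remark 3.2.** It follows that $\tau=\max_k(k-\alpha_k)$. Under the hypotheses of [TWZ], their scaled equations are equivalent to the original ones off $S=0$, via $x_0=Sp_0$. Their squarefree scaled eliminant is therefore $S^{\delta+\tau}E(\boldsymbol u,x_0/S)$, up to a constant. Substituting $x_0=Sp_0$ shows that their integer $t-\ell-\delta$ equals $\tau$.

The *center* of a branch is the closure $Z\subset X^\circ$, over $\mathbb C$, of the point $z$.

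**Lemma 3.3.** If a branch has slope $\sigma\in(1,2)$, then its center lies in $\operatorname{Sing}(X^\circ)\cap\{F=0\}$.

*Proof.* Clearly $F(z)=0$. Suppose that $z$ is a regular point, and let $V$ be a vector field on $X^\circ$ that is regular near $z$. By (2),
$$\sum_i v_iV(y_i)/y_i=S\,V(F)/F.$$
The left side has nonnegative order, so $\operatorname{ord}_SV(F)\ge\sigma-1>0$. Since $y=z+O(S)$, this forces $\operatorname{ord}_SV(F)\ge1$. The left side then has order at least $2-\sigma>0$. As $V$ was arbitrary, $(z,v)\in\Lambda(\Bbbk)$. The proof of Lemma 3.1 now gives $F(z)\ne0$, a contradiction. ∎

**Lemma 3.4.** Let $X$ be a curve and $C\to X^\circ$ the normalization. Let $b\in C$ be a zero of $F$ of order $a$. In a local coordinate $x$ at $b$, write
$$\sum_i v_i\,d\log y_i=\big(\ell_b(v)\,x^{e-1}+\cdots\big)\,dx,$$
where $\ell_b$ is a nonzero linear form. Then exactly $e$ branches tend to $b$. On them $F$ has leading term $c_b\big((S/\ell_b)^{1/e}\big)^a$, where $c_b\in\mathbb C^*$ and the root takes its $e$ values. Every branch of positive slope arises in this way.

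*Proof.* Near $b$, equation (2) is $aS=\ell_b(v)x^e+\cdots$, and we solve for $x$. The last claim follows from Lemma 3.1, since normalization is a finite map. ∎

## 4. A Classification Theorem for Newton Polygons

### 4.1. Main Theorem

We need isolated singularities only along one hyperplane:

**(I)** $X^\circ$ has only finitely many singular points with $p_0+\dots+p_n=0$.

This holds for all curves, for all normal surfaces, and whenever $X^\circ$ is smooth.

**Theorem 4.1 (Main Theorem).** Let $N>\tau\ge2$, and let $P$ be a polygon of type $(N,\tau)$.

1. If all positive slopes of $P$ lie in $\Sigma_\tau$, then $P$ is the Newton polygon of a rational curve over $\mathbb Q$. The curve can be chosen so that $F^{(1)},\dots,F^{(N)}$ have distinct leading terms. In particular, $p_0$ separates its critical points.
2. If $P$ is the Newton polygon of a model satisfying (I), then all its positive slopes lie in $\Sigma_\tau$.
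3. If $P$ is the Newton polygon of any model, then all its positive slopes lie in $\Sigma_\tau\cup(3/2,2)$.

**Corollary 4.2.** Let $N>\tau\ge2$, and consider the polygons of type $(N,\tau)$ whose positive slopes are at least $1$. All of them come from models satisfying (I) if and only if $N\le2\tau+1$. If $N\ge3\tau+3$, then some of them come from no model at all.

*Proof.* If $N\le2\tau+1$, a slope $1+j/e<2$ in lowest terms has $j<e\le\tau+1$, so it lies in $\Sigma_\tau$. If $N\ge2\tau+2$, there is room for a step of slope $1+\frac{\tau+1}{\tau+2}\notin\Sigma_\tau$. If $N\ge3\tau+3$, use the slope $1+\frac{\tau+1}{2\tau+3}<\frac32$. ∎

### 4.2. Examples for the Main Theorem

**Example 4.3 (Four-Sided Die).** The model $p_0+2p_1+3p_2=4p_3$ has $N=3$ and $\tau=1$. The eliminant computed in [TWZ] has $(\alpha_0,\dots,\alpha_3)=(0,0,1,2)$, so the slopes are $0,1,1$.

**Example 4.4 (Cuspidal Cubic).** The model $(p_1-p_0)^3=p_0(p_0+p_1+p_2)^2$ is parametrized by $y_1=1+x^2$ and $y_2=x^3-x^2-2$, with $F=x^3$. Equation (2) becomes
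$$x^2\big(2v_1(x^3-x^2-2)+v_2(3x-2)(1+x^2)\big)=3S(1+x^2)(x^3-x^2-2).$$
So $N=5$ and $\tau=3$, and two branches have slope $3/2$. Hence $\alpha_4\ge2$ and $\alpha_5=3$, while (1) guarantees only $1$ and $2$.

**Example 4.5 (A Missing Polygon).** Consider the polygon with vertices $(0,0)$, $(2,0)$, $(9,a)$. Inequality (1) allows every $a\ge7$. By Theorem 4.1, the polygon occurs for $a=7,8,9$ and for all $a\ge14$. No model has $a=10$, and no model satisfying (I) has $a=11,12,13$.

### 4.3. Proof of the Lower Bound

Parts (2) and (3) of Theorem 4.1 follow from Lemmas 3.1 and 3.3 and the next proposition, since $3/2\in\Sigma_\tau$.

**Proposition 4.6.** Let $\tau\ge1$, and suppose that a branch has slope $1+j/e\in(1,2)$, in lowest terms. If its center $Z$ is a point, or if $2j<e$, then $j\le\tau$.

The idea is to use $\epsilon=F/S$ as the parameter in place of $S$. One value of $\epsilon$ corresponds to $j$ different leading terms of $S$. These give $j$ points in one fiber of a small perturbation of the Gauss map.

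*Proof.* **Step 1. Parametrization.** Choose a very general $v^*\in\mathbb C^n$. Near $(v^*,0)$ the branch is holomorphic in $v$ and $S^{1/I}$, for some multiple $I$ of $e$. Put $J=Ij/e<I$. After multiplying $S^{1/I}$ by a unit we obtain a parameter $s$ with
$$\epsilon=s^J,\qquad y=z(v)+O(s^I),\qquad F=s^{I+J}c(v,s),\qquad c(v^*,0)\ne0. \tag{6}$$
Scaling the covector in (2) by $-\epsilon$ gives
$$(y,\ y-\epsilon v)\in\Lambda. \tag{7}$$

Put $z^*=z(v^*)$, and let $W\subset\mathbb C^n$ be the smallest linear subspace defined over $\mathbb Q$ that contains $Z$. Since $v^*$ is very general, its coordinates are linearly independent over $\mathbb Q$, and every rational hyperplane through $0$ and $z^*$ contains $W$.

**Step 2. A perturbation of the Gauss map.** Let $\xi:\widetilde\Lambda\to\mathbb C^n$ be the normalization of $\mathbb C^n$ in the function field of $\Lambda$. It is finite of degree $\tau$. Let $D\subset\widetilde\Lambda$ be a prime divisor meeting $\xi^{-1}(z^*)$, and put $a=(\operatorname{ord}_Dy_i)_i$. The form $\xi\cdot d\log y$ is zero, so its residue $a\cdot\xi$ vanishes on $D$; compare [SV, Proposition 2.10]. Thus $a\cdot z^*=0$, and so $a\in W^\perp$. By normality, $y^w$ is regular near $\xi^{-1}(z^*)$ for every $w\in W\cap\mathbb Z^n$.

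Let $w_l$ run through a basis of $W$ in $\mathbb Z^n$ and the pairwise sums of its elements. For $\kappa_l\in\mathbb C$ put
$$\Theta(y)=\sum_l\kappa_l\big((y/z^*)^{w_l}-1\big)\,w_l\ \in W.$$
Let $U\subset\widetilde\Lambda$ be the preimage of a closed ball of small radius $r$ about $z^*$. For small $\kappa$ we have $|\Theta|<r/4$ on $U$.

The maps $\xi+\lambda\Theta$ on the interior of $U$, for $|\lambda|<2$, form a proper family over the ball of radius $r/2$. Their fibers are compact analytic subsets of an affine variety, hence finite. They therefore all have degree $\tau$. In particular:

$(*)$ Every point near $z^*$ has at most $\tau$ preimages in $U$ under $\xi+\Theta$.

**Step 3. Coordinates along the center.** Setting $S=0$ in (5) for $\partial=\partial_{v_l}$ gives $v\cdot d\log z=0$. So $v\mapsto(z(v),v)$ identifies a neighborhood of $v^*$ with an open subset of the conormal bundle of $Z_{\rm reg}$.

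Let $T\subset\mathbb C^n$ be the tangent space of $Z$ at $z^*$ in logarithmic coordinates, and put $T_0=T\cap W^\perp$. A local trivialization of the bundle gives coordinates $(\zeta,\nu)\in T\times T^\perp$ with
$$\log(z/z^*)=\zeta+O(|\zeta|^2),\qquad v=v^*+\nu+L\zeta+O\big(|\zeta|^2+|\zeta||\nu|\big),$$
where $L:T\to\mathbb C^n$ is linear. We also have
$$z+\Theta(z)-z^*=H\zeta+O(|\zeta|^2),\qquad H=\operatorname{diag}(z^*)+\sum_l\kappa_lw_lw_l^{\top}.$$
We need two facts.

*(a) We have $HT\subset T_0^\perp$. For general $\kappa$, if $\zeta\in T$ and $H\zeta\in T^\perp$, then $\zeta\in T_0$.*

Indeed, $z+\Theta(z)$ takes values in $W$, so $HT\subset W\subset T_0^\perp$. The symmetric form $\zeta'\cdot H\zeta$ therefore descends to $T/T_0$. The forms $\sum\kappa_l(w_l\cdot\zeta)^2$ exhaust the quadratic forms on $T/T_0$, so the descended form is nondegenerate for general $\kappa$. We fix such a small $\kappa$.

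*(b) If $\zeta\in T_0$ and $L\zeta\in T_0^\perp$, then $\zeta=0$.*

Since $T_0^\perp=T^\perp+W$, there is $\nu\in T^\perp$ with $\nu+L\zeta\in W$. Then $(\zeta,\nu)$ is killed by the differential of the morphism
$$(z,v)\mapsto\big((z^{w_l})_l,\ v\bmod W\big)$$
on $\Lambda_Z$. The point $(z^*,v^*)$ is general, so $(\zeta,\nu)$ is tangent to the fiber, which is smooth there. If $\zeta\neq0$, the fiber contains an algebraic curve through $(z^*,v^*)$ on which $z$ is not constant. On this curve $d\log z\in W^\perp$ and $v-v^*\in W$, so
$$v^*\cdot d\log z=v\cdot d\log z=0.$$
The residue at a zero of some $z_i$ on the smooth completion is a nontrivial integer relation among the $v_i^*$. This is a contradiction.

**Step 4. Producing $j$ preimages.** We solve for $v$ the equation
$$y-\epsilon v+\Theta(y)=z^*-\epsilon v^*. \tag{8}$$
Substitute $\zeta=\epsilon\theta$, move all terms to the left and divide by $\epsilon$. The equation becomes
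$$H\theta-\nu-\epsilon L\theta+\epsilon\,O\big(|\theta|^2+|\theta||\nu|\big)+O(s^{I-J})=0.$$
Pair it with a basis of $\mathbb C^n$ that extends a basis of $T_0$. The term $H\theta-\nu$ pairs to zero with $T_0$, and we divide those equations by $\epsilon$ once more. If $Z$ is a point, there are no such equations. Otherwise $I>2J$.

In both cases we obtain a holomorphic system in $(\theta,\nu,s)$ that vanishes at the origin. A vector in the kernel of its Jacobian with respect to $(\theta,\nu)$ satisfies $H\theta=\nu$ and $L\theta\in T_0^\perp$. By (a) and (b), it is zero. The implicit function theorem gives a solution $v(s)\to v^*$ of (8). For small $s\ne0$, the left side of (8) is locally biholomorphic in $v$ at this solution.

Now fix a small $s\neq0$ and replace it by $\varrho s$, where $\varrho^J=1$. The right side of (8) does not change. By (6), the leading term of $F$ is multiplied by $\varrho^I$, which takes $J/\gcd(I,J)=j$ values. So (7) provides $j$ distinct points of $\Lambda$ with the same image under $\xi+\Theta$.

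These points persist when the image is moved slightly. For a general nearby image they lie in the open set where $\Lambda$ and $\widetilde\Lambda$ agree, and they lie in $U$. Now $(*)$ gives $j\le\tau$. ∎

### 4.4. Discriminants

**Corollary 4.7.** Every model with slopes $\sigma_1,\dots,\sigma_N$ satisfies
$$\operatorname{ord}_S\operatorname{discr}(E;p_0)\ \ge\ 2\sum_{\mu<\nu}\min(\sigma_\mu,\sigma_\nu)\ \ge\ (N-\tau)(N-\tau-1).$$
The first inequality is an equality for the curves of Theorem 4.1(1). For all $N>\tau\ge2$, some model attains the last bound, which equals $(N-2\tau)(N-1)+\tau(\tau-1)$.

*Proof.* By (3), the discriminant is $A_0^{2N-2}\prod_{\mu<\nu}(F^{(\mu)}-F^{(\nu)})^2$. Lemma 3.1 gives both inequalities, and the first is an equality when the leading terms are distinct. For the last claim, apply Theorem 4.1(1) with all positive slopes equal to $1$. ∎

## 5. Construction

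In this section we prove Theorem 4.1(1). Let $(e_1,a_1),\dots,(e_m,a_m)$ be the steps of $P$. Choose distinct rational numbers $b_1,\dots,b_m\in(0,1)$ and an integer $M\ge\max e_i^2$. Put
$$\Pi=\prod_i(x-b_i)^{e_i},\qquad Q=\prod_i(x-b_i)^M.$$

Choose monic polynomials $h$ and $B$ of degrees $N$ and $\deg Q+1$ such that $hB$ has distinct rational roots, all greater than $1$. Let $\mathcal P_0$ consist of these roots and $\infty$. It has at least five points, so we may assume that no nontrivial Möbius transformation preserves it. For a nonzero function or series $G$, put
$$\omega_G=\frac{\Pi}{h}\,d\log G.$$

We look for a rational function $F$ with zeros of order $a_i$ at the $b_i$, and for rational functions $q_0,\dots,q_\tau$ with $d\log q_k$ a constant multiple of $x^k\omega_F$. The curve $(q_0,\dots,q_\tau)$ then has Gauss degree $\tau$, however many zeros and poles $F$ has. The difficulty is to make $F$ a Laurent polynomial in the $q_k$. This requires a condition at each $b_i$, and we must also rule out self-intersections of the curve.

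### 5.1. Local Solutions and Interpolation

For a form $\omega$ regular at $b$, let $\mathcal O_b(\omega)\subset\mathbb C[[x-b]]$ be the ring of power series in the $\tau+1$ integrals
$$\int_b^x(x-b)^k\omega,\qquad 0\le k\le\tau.$$

**Lemma 5.1.** For each $i$ there is $\widehat F_i\in\mathbb Q[[x-b_i]]$ of order $a_i$ with the following property. If
$$d\log F\equiv d\log\widehat F_i \pmod{(x-b_i)^M\,dx}, \tag{9}$$
then $F\in\mathcal O_{b_i}(\omega_F)$.

*Proof.* Drop the index $i$ and translate $b_i$ to $0$. Write $\Pi/h=c\,x^e/\beta(x)$ with $\beta(0)=1$. For an unknown series $w=\sum_{l\geq0} w_lx^l$ with $w_0=1$, define $\widehat F=x^a(1+\sum_{l\ge1}f_lx^l)$ by
$$x\widehat F'/\widehat F=a\beta w.$$
Then $f_l$ is $\frac alw_l$ plus a polynomial in $w_1,\dots,w_{l-1}$. The form $\omega_{\widehat F}$ is a constant multiple of $x^{e-1}w\,dx$, so $\mathcal O_0(\omega_{\widehat F})$ is generated by
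$$\eta_k=x^{e+k}\sum_{l\ge0}\frac{e+k}{e+k+l}\,w_lx^l,\qquad 0\le k\le\tau.$$
Since $a/e\in\Sigma_\tau$, one of three cases applies.

*Case 1: $a=e+k$ with $0\le k\le\tau$.* We solve $\widehat F=\eta_k$. In the coefficient of $x^{a+l}$, the unknown $w_l$ appears with the factor $\frac al-\frac a{a+l}>0$. This determines the $w_l$ recursively.

*Case 2: $a=2e+k$ with $0\le k\le2$.* We solve $\widehat F=\eta_0\eta_k$ in the same way. The factor is now $\frac al-\frac e{e+l}-\frac{e+k}{e+k+l}>0$.

*Case 3: $a=2e+2+d$ with $d\ge1$.* We have
$$\eta_0\eta_2-\eta_1^2=x^{2e+2}\sum_{l\ge1}(\gamma_lw_l+R_l)\,x^l,\qquad \gamma_l=\frac e{e+l}+\frac{e+2}{e+2+l}-\frac{2(e+1)}{e+1+l},$$
where $R_l$ is a linear combination of the $w_kw_{l-k}$ with $0<k<l$. Strict concavity of $t\mapsto t/(t+l)$ gives $\gamma_l<0$.

Set $w_1=\dots=w_{d-1}=0$ and $w_d=1$. The equation $\eta_0\eta_2-\eta_1^2=\gamma_d\widehat F$ then amounts to
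$$\gamma_{d+l}w_{d+l}+R_{d+l}=\gamma_df_l\qquad(l\ge1).$$
Since $f_l$ involves only $w_1,\dots,w_l$, this determines the remaining coefficients.

In each case $\widehat F$ is a polynomial in the $\eta_k$. Now assume (9), and scale $F$ to have leading coefficient $1$. Replacing $\widehat F$ by $F$ changes the series and the $\eta_k$ only modulo $x^M$. So $F\in\mathcal O_0(\omega_F)+x^M\mathbb C[[x]]$. The ring $\mathcal O_0(\omega_F)$ contains elements of orders $e$ and $e+1$, hence of every order at least $e^2$. It therefore contains $x^M\mathbb C[[x]]$. ∎

For instance, the slope $19/7$ in Example 4.5 needs Case 3, because $19$ is not in the semigroup generated by the orders $7,8,9$ of $\eta_0,\eta_1,\eta_2$.

**Lemma 5.2.** The classes of $1/(x-c)$, for $c\in\mathbb Q_{>1}\setminus\mathcal P_0$, generate $V=\mathbb Q[x]/(Q)$ as an abelian group.

*Proof.* Let $\Gamma$ be the subgroup they generate, and let $p$ be a prime. A nonzero linear functional on $V\otimes\mathbb Q_p$ sends $1/(x-c)$ to a nontrivial linear combination of the functions $(c-b_i)^{-l}$, $1\le l\le M$. The allowed values of $c$ are dense in $\mathbb Q_p$, so the functional is unbounded on $\Gamma$.

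In a suitable basis, every $\mathbb Z_p$-submodule of $V\otimes\mathbb Q_p$ is a direct sum of copies of $0$, $\mathbb Z_p$ and $\mathbb Q_p$. Hence $\Gamma\otimes\mathbb Z_p=V\otimes\mathbb Q_p$. Thus $(V/\Gamma)\otimes\mathbb Z_p=0$ for all $p$, and so $\Gamma=V$. ∎

### 5.2. Proof of Theorem 4.1(1)

**Step 1. Matching the local solutions.** By Lemma 5.2 and the Chinese remainder theorem, there is a function
$$F_0=\prod_i(x-b_i)^{a_i}\prod_c(x-c)^{n_c},\qquad c\in\mathbb Q_{>1}\setminus\mathcal P_0,\quad n_c\in\mathbb Z\setminus\{0\},$$
that satisfies (9) for every $i$. Let $\mathcal P_1$ be the union of $\mathcal P_0$ and these finitely many points $c$.

**Step 2. An auxiliary curve.** The form $Q\,dx/B$ has simple poles with rational residues. So a nonzero integer multiple of it is $d\log G$ for some $G\in\mathbb Q(x)$. Multiplication by $G$ preserves (9).

The form $\omega_G$ is a constant multiple of $\Pi Q\,dx/(hB)$, and $\deg(hB)-\deg(\Pi Q)=\tau+1$. Hence the forms $x^k\omega_G$, $0\le k\le\tau$, have at most simple poles, all in $\mathcal P_0$, and rational residues. After replacing $G$ by a power, we have $x^k\omega_G=d\log r_k$ with $r_k\in\mathbb Q(x)$.

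Put $\boldsymbol r=(r_0,\dots,r_\tau)$. For distinct $x,x'\notin\mathcal P_0$, put
$$\rho(x,x')=\boldsymbol r(x)/\boldsymbol r(x').$$

*Claim. No curve $\Gamma$ of such pairs is mapped by $\rho$ into a translate of a one-dimensional subtorus.*

Otherwise there is a hyperplane $\mathcal U\subset\mathbb Q[x]_{\le\tau}$ such that
$$\phi(x)\,\omega_G(x)=\phi(x')\,\omega_G(x')\quad\text{on }\Gamma,\qquad\text{for all }\phi\in\mathcal U. \tag{10}$$
Neither coordinate is constant on $\Gamma$, since by (10) the other would be constant too. The map $\mathbb P^1\to\mathbb P^{\tau-1}$ given by $\mathcal U$ identifies $x$ with $x'$, so it has degree at least $2$ onto its image. The image spans $\mathbb P^{\tau-1}$, so it has degree at least $\tau-1$. Thus $2(\tau-1)\le\tau$.

It follows that $\tau=2$, that $\mathcal U$ is a pencil without base points, and that $\Gamma$ is the graph of a Möbius involution. For general $\phi\in\mathcal U$ the set of poles of $\phi\,\omega_G$ is $\mathcal P_0$, and by (10) the involution preserves it. This contradicts the choice of $\mathcal P_0$ and proves the claim.

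By the claim, $\rho$ has finite fibers, and the closure of its image is a surface that is not a translate of a subtorus. Moreover, each translate of a subtorus inside this surface has finite preimage. By Theorem 2.4, there is $\varepsilon>0$ such that the set
$$\Xi=\{(x,x')\text{ algebraic}:\ \operatorname{ht}\rho(x,x')<\varepsilon\}$$
is finite.

**Step 3. Separating the pairs in $\Xi$.** Discard the pairs with a coordinate in $\mathcal P_1$, and fix a number field containing the coordinates of the others. For each remaining pair $(x,x')$ choose a prime ideal $\mathfrak p$ of residue degree one such that

- $x$ is integral at $\mathfrak p$, and
- $x-x'$, $x-c$ and $x'-c$ are units at $\mathfrak p$ for all finite $c\in\mathcal P_1$.

There are infinitely many such ideals, so we may choose them over distinct rational primes. Choose an integer $c_0>1$ outside $\mathcal P_1$ with $c_0\equiv x\pmod{\mathfrak p}$ for every pair. Put
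$$\mathcal P=\mathcal P_1\cup\{c_0\},\qquad C=\mathbb P^1\setminus\mathcal P.$$

Take $G_1\in\mathbb Q(x)$ such that $d\log G_1$ is a nonzero integer multiple of $Q\,dx/((x-c_0)B)$. Then $F_1=F_0G_1$ still satisfies (9). The forms $x^k\omega_{F_1}$, $0\le k\le\tau$, are regular on $C$ and have at most simple poles, with rational residues. So for some integer $D>0$,
$$D\,x^k\omega_{F_1}=d\log r_k',\qquad r'_k\in\mathbb Q(x).$$

Put $\rho'(x,x')=\boldsymbol r'(x)/\boldsymbol r'(x')$. The function $r'_0$ has a zero or pole at $c_0$, and its other zeros and poles lie in $\mathcal P_1$. So for $(x,x')\in\Xi\cap C^2$, the number $r'_0(x)/r'_0(x')$ has nonzero valuation at the corresponding $\mathfrak p$. In particular, $\rho'(x,x')$ is not a torsion point.

**Step 4. An injective curve.** For a large integer $K$ put
$$F=F_1G^K,\qquad \omega=\omega_F,\qquad \boldsymbol q=\boldsymbol r'\,\boldsymbol r^{DK}:\ C\to(\mathbb C^*)^{\tau+1}.$$
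Then $F$ satisfies (9), and $d\log q_k=Dx^k\omega$.

Suppose that $\boldsymbol q(x)=\boldsymbol q(x')$ with $x\ne x'$. We may take $x$ and $x'$ algebraic. At this pair $\rho'=\rho^{-DK}$, so (4) gives
$$DK\operatorname{ht}\rho\le c\,(1+\operatorname{ht}\rho),$$
with $c$ independent of $K$. For large $K$ the pair therefore lies in $\Xi$. A pair in $\Xi\cap C^2$ can occur for at most one $K$, since otherwise $\rho$, and hence $\rho'$, would be torsion there. So $\boldsymbol q$ is injective for all large $K$.

Next write $d\log F=(\psi+K)\,d\log G$, where $\psi=d\log F_1/d\log G$. The function $\psi$ is not constant, as it has a pole at $b_1$. Take $K$ so large that $-K$ is neither a critical value of $\psi$ nor in $\psi(\mathcal P_0)$. Then the zeros of $\omega$ on $C\setminus\{b_1,\dots,b_m\}$ are simple.

Moreover, $\omega$ has a pole at every finite point of $\mathcal P$, and $x^\tau\omega$ has a pole at $\infty$. So $\boldsymbol q$ is proper, and hence it is the normalization of its image.

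**Step 5. $F$ is a Laurent polynomial in $\boldsymbol q$.** The function $F$ is regular on $C$, and $\boldsymbol q$ is finite and injective. So membership in $\mathbb C[\boldsymbol q^{\pm1}]$ can be checked in the completed local rings of the image, which are the rings $\mathcal O_b(\omega)$ for $b\in C$.

- If $b=b_i$, apply Lemma 5.1.
- If $\omega(b)\ne0$, then $\mathcal O_b(\omega)=\mathbb C[[x-b]]$.
- Otherwise $b$ is a simple zero of $\omega$, and $\mathcal O_b(\omega)=\mathbb C+(x-b)^2\mathbb C[[x-b]]$. This ring contains $F$, because $dF=(Fh/\Pi)\,\omega$ vanishes at $b$.

Since everything is defined over $\mathbb Q$, we obtain
$$F=\sum_{l=0}^nc_l\,\boldsymbol q^{\mu_l},\qquad c_l\in\mathbb Q^*,\quad \mu_l\in\mathbb Z^{\tau+1}. \tag{11}$$
By adding Laurent polynomials that vanish on $\boldsymbol q(C)$, we arrange that $\mu_0=0$ and that all unit vectors occur among the $\mu_l$.

**Step 6. The model.** Let $X\subset\mathbb P^n$ be the closure of the curve whose homogeneous coordinates are the $n+1$ terms of (11). Then $X^\circ\cong\boldsymbol q(C)$, and $1+\sum y_l$ is a constant multiple of $F$. We have
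$$\sum_l v_l\,d\log y_l=\phi_v(x)\,\omega,$$
where $v\mapsto\phi_v$ is a linear surjection onto the polynomials of degree at most $\tau$.

The zeros of $\omega$ map to singular points of $X^\circ$. So for general $v$ this form vanishes at exactly $\tau$ regular points, the roots of $\phi_v$. Thus the Gauss degree is $\tau$.

The zeros of $F$ on $C$ are the $b_i$, and $\omega$ has order $e_i-1$ at $b_i$. By Lemma 3.4, the point $b_i$ contributes $e_i$ branches of slope $a_i/e_i$. By Lemma 3.1, the ML-degree is $N$ and the Newton polygon is $P$.

It remains to compare leading terms. On the branches of slope zero, they are the values of a nonconstant function at the roots of $\phi_v$. These roots are algebraically independent, so the values are distinct. At one point $b_i$ the leading terms are distinct because $\gcd(a_i,e_i)=1$. At different points they are distinct because the linear forms $\phi_v(b_i)$ are not proportional. ∎

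## 6. Models Meeting the Probability Simplex

The first variant keeps $\tau$ and all slopes greater than one.

**Proposition 6.1.** Let $P$ be as in Theorem 4.1(1). There is a rational curve over $\mathbb Q$ that contains an arc of the open probability simplex and whose Newton polygon arises from $P$ by inserting steps $(1,1)$. Its critical points are separated by $p_0$.

*Proof.* The classes $f\in\mathbb Q(x)^*/\mathbb Q^*$ with $d\log f\in\mathbb Q[x]_{\le\tau}\,\omega$ form a lattice of rank $\tau+1$ of units on $C$. Replace $\boldsymbol q$ by a basis of this lattice. The map stays finite and injective, and $F$ stays a Laurent polynomial in $\boldsymbol q$.

Now $q_0$ is not a constant times a square, so it takes both signs on $C(\mathbb Q)$. It has constant sign on $[0,1]$. Choose $x_0\in C(\mathbb Q)$ where it has the opposite sign, and rescale so that $\boldsymbol q(x_0)=(1,\dots,1)$. Then $q_0(b_i)<0$ for all $i$.

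Write $F$ as in (11), and put
$$\Omega=\Big(\sum_l\boldsymbol q^{\mu_l}\Big)\prod_i\big(q_0-q_0(b_i)\big)^{a_i+1}.$$
For large rational $\kappa$, all coefficients of $F+\kappa\Omega$ are positive. The function $\Omega/F$ is regular and nonconstant on $C$, and it vanishes at each $b_i$. So $F+\kappa\Omega$ has order $a_i$ at $b_i$. For general $\kappa$, its other zeros on $C$ are simple and are not zeros of $\omega$.

Apply Step 6 to $F+\kappa\Omega$. Each new zero contributes a step $(1,1)$, and the real points near $x_0$ map into the open simplex. ∎

The second variant uses a single model invariant and gives up control of $\tau$. It shows that, even for complete intersections with positive points, there is no constraint on the positive slopes that goes beyond (1) and is independent of $\tau$.

**Proposition 6.2.** Let $(e_1,a_1),\dots,(e_m,a_m)$ be a nonempty list of coprime pairs with $a_i\ge e_i\ge1$. There is a plane curve over $\mathbb Q$ that meets the open simplex and whose Newton polygon has exactly these steps. Its critical points are separated by $p_0$.

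*Proof.* Use $y_1$ and $F=1+y_1+y_2$ as affine coordinates. Put $a=\sum a_i$, and choose $d>a$ coprime to $a$. Consider the curve
$$\prod_{i=1}^m\big((y_1-i)^{a_i}-F^{e_i}\big)+cF^d=0,$$
where $c\in\mathbb Q^*$ is chosen so that it passes through a point with $y_1,y_2>0$. For the weights $d$ on $y_1$ and $a$ on $F$, the leading form is $y_1^a+cF^d$. This form is irreducible over $\mathbb C$, so the curve is too.

The curve meets $F=0$ at the points $y_1=i$. Each has a single local branch, with $y_1=i+x^{e_i}$ and $\operatorname{ord}_xF=a_i$. Lemma 3.4 gives the steps.

If $a_i>e_i$, the linear form in that lemma is proportional to $v_1/i+v_2/(i+1)$. If $a_i=e_i=1$, the leading term of $F$ is $iS/v_1$. So the branches of positive slope have distinct leading terms, and $E$ has a simple root. Being a power of an irreducible polynomial, $E$ is irreducible. ∎

## References

[ABF+] D. Agostini, T. Brysiewicz, C. Fevola, L. Kühne, B. Sturmfels, S. Telen, *Likelihood degenerations*, arXiv:2107.10518.

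[BG] E. Bombieri, W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, 2006.

[FK] J. Franecki, M. Kapranov, *The Gauss map and a noncompact Riemann–Roch formula for constructible sheaves on semiabelian varieties*, Duke Math. J. 104 (2000).

[GG] E. García Barroso, J. Gwoździewicz, *Characterization of Jacobian Newton polygons of plane branches and new criteria of irreducibility*, Ann. Inst. Fourier 60 (2010).

[GST] M. Goertz, B. Sturmfels, S. Telen, *The logarithmic A-discriminant*, arXiv:2610.29204.

[HS] J. Huh, B. Sturmfels, *Likelihood geometry*, arXiv:1305.7462.

[Hu] J. Huh, *Varieties with maximum likelihood degree one*, J. Algebr. Stat. 5 (2014).

[Ka] M. Kapranov, *A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map*, Math. Ann. 290 (1991).

[RT] J. I. Rodriguez, X. Tang, *A probabilistic algorithm for computing data-discriminants of likelihood equations*, J. Symbolic Comput. 83 (2017).

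[SV] A.-L. Sattelberger, R. van der Veer, *Maximum likelihood estimation from a tropical and a Bernstein–Sato perspective*, arXiv:2101.03570.

[Te] B. Teissier, *Variétés polaires I. Invariants polaires des singularités d'hypersurfaces*, Invent. Math. 40 (1977).

[TWZ] X. Tang, T. de Wolff, R. Zhao, *Computing elimination ideals and discriminants of likelihood equations*, arXiv preprint, October 2018.

[TXZ] X. Tang, B. Xia, T. Zhao, *Detecting nonproperness of likelihood equations*, arXiv:2608.01976.

[Zh] S. Zhang, *Positive line bundles on arithmetic varieties*, J. Amer. Math. Soc. 8 (1995).
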